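\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\T}{\mathsf T}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\Tag}{\mathsf{Tag}}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\pk}{\mathsf{pk}}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\obf}{\mathrm{obf}}
\newcommand{\ok}{\mathbf 1_{\mathrm{ok}}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
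\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\numberwithin{equation}{section}

\title{\Large\textbf{A dichotomy for computationally private communication\\
over quantum channels with untrusted feedback\\ or ideal obfuscation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum channel cannot carry a secret if its environment can reproduce the receiver's output or the transpose of that output. Recent examples of private-capacity superactivation show that these are two different obstructions. Here we prove that, against a polynomial-time eavesdropper, they are the only obstructions for finite-dimensional channels in each of two models. The first model allows classical feedback on a line controlled by the eavesdropper, and assumes the quantum hardness of learning with errors. The second is one-way, and assumes ideal obfuscation of classical circuits and quantum-secure one-way functions. In both, the private capacity is zero for antidegradable and transpose-antidegradable channels, and equals the full classical capacity of the model for every other channel. This determines every case of superactivation in these models: it occurs exactly when one factor escapes the first obstruction and another escapes the second. The proof lets the receiver certify with classical data that he holds the channel output, leaving a global complex conjugation as the only ambiguity.
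\end{abstract}

\section{Introduction}
Which quantum channels can keep a message from their environment? Against an unbounded eavesdropper the answer is governed by the regularized private capacity~\cite{CWY,Devetak}, which is now known to vanish for several reasons. The environment may simulate the receiver's output; the channel is then \emph{antidegradable}. It may simulate the transposed output; the channel is then \emph{transpose-antidegradable}, a notion going back to~\cite{Bradler}. It may also dominate the receiver in information without simulating him at all~\cite{ZWshadow,Hirche}. Zhu and Wang~\cite{ZW}, and independently Uthirakalyani, Halder and Elkouss~\cite{UHE}, separated the first two mechanisms. They found a channel of each kind such that the pair has positive private capacity.

An advantage in information may be useless to an eavesdropper with limited computing time, whereas a simulator is an efficient attack. For classical channels, Ishai, Korb, Lou and Sahai~\cite{IKLS} proved that simulation is the only obstruction to computational privacy, given ideal obfuscation. This goes beyond the Csisz\'ar--K\"orner criterion~\cite{CK}; for binary inputs it was later obtained from indistinguishability obfuscation~\cite{IJLSZ}. Simulation also governs the classical theory of key agreement over unauthenticated lines~\cite{MW}. For quantum channels, transposition shows that an unphysical map can give rise to a physical attack, and one must ask how many more such attacks there are. Smith and Smolin~\cite{SS} singled out transposition in a related question about quantum capacity, among unphysical maps obeying a commutation rule.

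In this work we show that there are no others, in two models of computational privacy (Theorem~\ref{thm:main}). If a finite-dimensional channel is neither antidegradable nor transpose-antidegradable, then its entire classical capacity can be used privately. With classical feedback that the eavesdropper may rewrite at will, this follows from the hardness of learning with errors (LWE), without a shared key, trusted setup or oracle. Without feedback, it follows from one-way functions in the model of ideal obfuscation of classical circuits. On the two exceptional classes, not even one bit is private in either model. Under the same assumptions we classify superactivation completely (Corollary~\ref{cor:super}): the pairing found in~\cite{ZW,UHE} is the only way it can occur, and every pairing of that kind succeeds. These results concern bounded eavesdroppers and give no new bound on the information-theoretic private capacity.

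\paragraph{Methods and earlier tools.}
We convert the failure of both simulators into a single test, using only the $X$ and $Z$ bases, that the receiver passes more often than the environment. We then enforce this test through classical messages with Mahadev's measurement protocol~\cite{Mahadev,BCMVV}. The idea of releasing a secret from an obfuscated statistical test is due to~\cite{IKLS}. Bartusek and Malavolta~\cite{BM} earlier combined classical verification of quantum computation with classical obfuscation. Computational capacities that restrict the honest parties, a different question, are studied in~\cite{Meyer}.

\section{The models and main result}
\label{sec:models}
Fix a finite-dimensional channel $\cN:A\to B$ from Alice to Bob, with complement $\cN^c:A\to E$. Constants may depend on $\cN$. Let $\T$ denote transposition in a fixed basis. The channel is antidegradable, respectively transpose-antidegradable, if some channel $\cD:E\to B$ satisfies
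\begin{equation}
\cD\cN^c=\cN,\qquad\text{respectively}\qquad \cD\cN^c=\T\cN .
\label{eq:sim}
\end{equation}
Each condition is a semidefinite feasibility problem for one channel use.

A protocol sends $k_n\ge1$ message bits with $n$ uses of $\cN$, at rate $\liminf k_n/n$. Alice and Bob share nothing in advance. Eve receives the environment of each use when it occurs, and cannot act on $B$. All parties are \emph{efficient}: they are quantum circuits of size polynomial in $n$, made of two-qubit gates, ancillas in $\ket0$, and standard-basis measurements. Eve may also hold a polynomial-size quantum advice state, independent of the protocol's randomness. Our honest circuits are uniform, apart from finitely many gates that depend on the channel and the rate.

A protocol is \emph{reliable} if Bob's maximal error tends to zero when Eve does not interfere. It is \emph{private} if, for every efficient Eve and every sequence of message pairs, her probabilities of outputting $1$ under the two messages differ by a negligible amount, that is, by $n^{-\omega(1)}$. We consider two models.

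\paragraph{Untrusted feedback.}
Between uses, Bob may send classical messages to Alice. Eve reads each message and may replace it by any string. All forward communication passes through $\cN$. Write $P_\fb(\cN)$ for the supremum of the rates of reliable private protocols, and $C_\fb(\cN)$ for the ordinary classical capacity with noiseless classical feedback.

\paragraph{One-way communication with ideal obfuscation.}
There is no feedback. Along with her input to $\cN^{\otimes n}$, Alice produces a Boolean circuit $\Gamma$ with a description of $o(n)$ bits. Neither Bob nor Eve sees the description, but both may apply the gate
\begin{equation}
\ket{a,y}\longmapsto\ket{a,y\oplus\Gamma(a)} .
\label{eq:query}
\end{equation}
This idealizes the public transmission of a short obfuscated classical program. Write $P_\obf(\cN)$ for the corresponding supremum of rates, and $C(\cN)$ for the unassisted classical capacity.

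\medskip
All hardness assumptions refer to polynomial-size quantum circuits with quantum advice. By the LWE assumption we mean the one used in~\cite{Mahadev,BCMVV}, with a superpolynomial ratio of modulus to noise.

\begin{theorem}[Dichotomy for computational privacy]
\label{thm:main}
Let $\cN$ be a finite-dimensional quantum channel.
\begin{enumerate}
\item[(a)] If $\cN$ is antidegradable or transpose-antidegradable, then no protocol in either model is both reliable and private. The set of achievable rates is empty, and we set $P_\fb(\cN)=P_\obf(\cN)=0$.
\item[(b)] If $\cN$ is neither and the LWE assumption holds, then
\[
P_\fb(\cN)=C_\fb(\cN)>0 .
\]
\item[(c)] If $\cN$ is neither and quantum-secure one-way functions exist, then in the ideal obfuscation model
\[
P_\obf(\cN)=C(\cN)>0 .
\]
\end{enumerate}
\end{theorem}

For example, the qutrit channel of~\cite{ZWshadow} has zero information-theoretic private capacity. It is not antidegradable, and its Choi matrix does not have positive partial transpose (PPT). The second identity in~\eqref{eq:sim} would force it to be PPT, so parts~(b) and~(c) apply to it. The four-level channel of~\cite{ZW} is not antidegradable either, but it falls under part~(a).

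\section{Proof of Theorem~\ref{thm:main}}
We begin with part~(a). For the other parts, we construct a test that separates Bob from Eve and show how to enforce it classically. The test lets Alice deliver a short secret seed, which is then expanded to protect the whole message.

\subsection{Why either simulator excludes privacy}
Suppose $\cD\cN^c=\T\cN$. Eve applies $\cD$ to each environment and feeds the result to a copy of Bob's circuit in which every gate is complex conjugated. The query~\eqref{eq:query} is a real matrix, so it is its own conjugate. In the feedback model she substitutes the messages of her copy for those of Bob.

Compare this attack with an undisturbed run, fixing the value of $\Gamma$ or of the feedback sent so far. We claim that the unnormalized state of Alice and the copy is the partial transpose, on Bob's side, of the state of Alice and Bob in the undisturbed run. This is true initially. Alice's operations commute with the partial transpose, and a channel use preserves the claim by~\eqref{eq:sim}. Bob's operations preserve it because
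\[
\overline L\,\rho^{\T}\,\overline L^{\dagger}=(L\rho L^\dagger)^{\T}
\]
for each Kraus operator $L$. Partial transposition preserves the trace, so the copy has Bob's output distribution. If Bob errs with probability at most $\epsilon$, Eve therefore distinguishes any two messages with advantage at least $1-2\epsilon$. The antidegradable case is the same without conjugation. This proves part~(a).

\subsection{A two-basis test that favors the receiver}
From now on $\cN$ satisfies neither condition in~\eqref{eq:sim}. A \emph{test} consists of a random index $x$ from a finite set, inputs $\rho_x$ for $\ell$ channel uses, and effects $0\preceq F_x\preceq I$ on some finite-dimensional system. Put $\beta_x=\cN^{\otimes\ell}(\rho_x)$ and $\eta_x=(\cN^c)^{\otimes\ell}(\rho_x)$. Eve's value is
\begin{equation}
\val(F)=\max_{\Lambda}\ \E_x\Tr[F_x\Lambda(\eta_x)],
\label{eq:val}
\end{equation}
where $\Lambda$ ranges over channels. We use the same notation for any Hermitian family. For effects, allowing completely positive trace-nonincreasing maps does not raise the maximum, since such a map can be completed to a channel.

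The following bound combines the product rule for semidefinite programs~\cite{MS} with the moment argument of~\cite{IK}.

\begin{lemma}[Repetition]
\label{lem:rep}
Let $v=\val(F)$ and $a>0$. Draw $m$ independent indices, apply one completely positive trace-nonincreasing map to $\eta_{x_1}\otimes\dots\otimes\eta_{x_m}$, and measure $\{F_{x_j},I-F_{x_j}\}$ on the $j$th output. At least $(v+a)m$ copies pass with probability at most $e^{-2a^2m}$.
\end{lemma}
\begin{proof}
We may take the map to be a channel. Set $\Xi=\E_x\,\eta_x^{\T}\otimes F_x\succeq0$. Then $v$ is the maximum of $\Tr(J\Xi)$ over Choi matrices $J$ of channels. By duality there is an operator $Y$ with $\Xi\preceq Y\otimes I$ and $\Tr Y=v$. Hence $\Xi^{\otimes k}\preceq(Y\otimes I)^{\otimes k}$, and no channel passes $k$ out of $k$ copies with probability above $v^k$. The same bound holds for any $k$ specified copies among the $m$, because a channel can prepare the other inputs and discard the other outputs.

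Let $N$ be the number of passes. Expanding over subsets of copies gives, for $s>0$,
\[
\E\,e^{sN}\le\bigl(1+(e^s-1)v\bigr)^m\le e^{m(sv+s^2/8)} .
\]
The last step is Hoeffding's lemma. Apply Markov's inequality with $s=4a$.
\end{proof}

For $h\in\{X,Z\}$ and a bit string $o$, let $\ket o_h$ be the corresponding product vector in the eigenbasis of $h$.

\begin{proposition}[Two-basis test]
\label{prop:test}
There are integers $\ell,d$, a constant $\gamma>0$, a finite ensemble $\rho_x$ on $A^{\otimes\ell}$, a channel $\cC$ from $B^{\otimes\ell}$ to $d$ qubits, and functions $f_{x,h}:\{0,1\}^d\to\{0,1\}$ such that the effects
\[
F_x=\frac12\sum_{h\in\{X,Z\}}\sum_o f_{x,h}(o)\proj o_h
\]
satisfy
\begin{equation}
\E_x\Tr[F_x\,\cC(\beta_x)]\ge v+4\gamma,\qquad v=\val(F).
\label{eq:gap}
\end{equation}
\end{proposition}
\begin{proof}
\emph{One test against both simulators.}
We start from a separation argument, as in~\cite{BDS}. Choose finitely many states $\rho_j$ that span the operators on $A$. The tuples $(\cD\cN^c(\rho_j))_j$ form a compact convex set. By hypothesis it contains neither $(\cN(\rho_j))_j$ nor $(\cN(\rho_j)^{\T})_j$. Each of these two points is strictly separated from the set by a tuple of Hermitian operators. All states have unit trace, so a shift and a positive rescaling turn the separating operators into effects.

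With $j$ uniform, this gives two tests. The states $\cN(\rho_j)$ beat Eve's value in the first, and their transposes beat it in the second. Repeat each test $k$ times and put the threshold in the middle of its gap. For large $k$, Lemma~\ref{lem:rep} and the law of large numbers give effects $G_y,G'_y$ on $B^{\otimes k}$ with
\[
\E_y\Tr(G_y\beta_y)\ge0.9,\qquad
\E_y\Tr(G'_y\beta_y^{\T})\ge0.9,\qquad
\val(G),\ \val(G')\le0.1 .
\]
Take $\ell=2k$ and $x=(y,y')$ with independent components, and put $W_x=G_y\otimes(G'_{y'})^{\T}$. Since $W_x\preceq G_y\otimes I$ and $W_x^{\T}\preceq I\otimes G'_{y'}$,
\begin{equation}
\E_x\Tr(W_x\beta_x)\ge0.81,\qquad \val(W)\le0.1,\qquad \val(W^{\T})\le0.1 .
\label{eq:both}
\end{equation}

\emph{Making the test real.}
We use the extra qubit that records complex conjugation in self-testing~\cite{MM}. With $\ket{{\pm}i}=(\ket0\pm i\ket1)/\sqrt2$, define the effect
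\[
R_x=W_x\otimes\proj{{+}i}+W_x^{\T}\otimes\proj{{-}i}.
\]
Conjugation exchanges the two terms, so $R_x$ is real symmetric. Bob passes with probability at least $0.81$ by appending $\ket{{+}i}$. Also $R_x\preceq(W_x+W_x^{\T})\otimes I$, so $\val(R)\le0.2$. This step needs both upper bounds in~\eqref{eq:both}.

\emph{Reducing to two bases.}
We use a penalty construction of the kind familiar from Hamiltonian complexity~\cite{CM}. Let $d=2(\dim B)^\ell$ be the order of $R_x$. Let the isometry $V$ send $\ket j$ to the $d$-qubit string whose only $1$ is in position $j$. Set $\Pi=VV^\dagger$, $\Pi^\perp=I-\Pi$, and
\[
H_x=\sum_j(R_x)_{jj}\frac{I-Z_j}2+\sum_{j<j'}(R_x)_{jj'}X_jX_{j'} .
\]
Then $V^\dagger H_xV=R_x$. With $b=\max_x\|H_x\|$ we have
\[
\Pi H_x\Pi^\perp+\Pi^\perp H_x\Pi\preceq\tfrac1{10}\Pi+10b^2\Pi^\perp,
\]
and therefore
\[
H'_x:=H_x-(b+10b^2)\Pi^\perp\preceq VR_xV^\dagger+\tfrac1{10}I .
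\]
Compression by $V$ is completely positive and trace nonincreasing, so $\val(H')\le0.3$. For $\cC(\beta)=V(\beta\otimes\proj{{+}i})V^\dagger$, Bob's expectation of $H'_x$ is at least $0.81$.

The projector $\Pi$ is diagonal in the $Z$ basis. Thus $H'_x=H_x^X+H_x^Z$, with $H_x^h$ diagonal in basis $h$. Let $L$ bound the norms of all these terms. Choose $h$ uniformly, measure every qubit in basis $h$, and accept outcome $o$ with probability $\frac12(1+\bra oH_x^h\ket o_h/L)$. The resulting effect is $I/2+H'_x/(4L)$, so Bob exceeds Eve's value by at least $0.51/(4L)$. Finally, round the acceptance probabilities to rationals finely enough to keep a positive gap, and include the accepting coin in $x$. The acceptance rule is then Boolean.
\end{proof}

We fix this test for the rest of the proof.

\subsection{Extracting qubits from classical answers}
Alice cannot measure Bob's qubits herself. We use the following interface to Mahadev's protocol~\cite{Mahadev}.

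A \emph{claw family} with security parameter $\lambda$ provides random keys of two types, $X$ and $Z$, each with a trapdoor. A key determines which strings $z=(b,u)$, with first bit $b$, are \emph{preimages} of a label $w$. This relation can be checked efficiently from the key. Under an $X$ key, a label has at most one preimage for each value of $b$. Under a $Z$ key, it has at most one preimage in total. The trapdoor gives an efficiently computable, possibly randomized bit $\dec(w,D)$, where $D$ is a string of the same length as $z$. Under a $Z$ key, $\dec(w,D)=b$ whenever $w$ has a preimage $(b,u)$. We require three properties.
\begin{enumerate}
\item[(C1)] \emph{Commitment.} An efficient procedure takes a key and a qubit, and returns a label $w$ and a quantum register. Measuring the register in the standard basis gives a preimage of $w$. Measuring it instead in the Hadamard basis gives a string $D$. If this is done for every qubit of a state, the bits $\dec(w,D)$ are distributed as the outcomes of measuring the qubits in the bases named by their keys. Negligible errors are allowed.
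\item[(C2)] \emph{Hidden type.} If an admissible algorithm receives a key and outputs a number in $[-1,1]$, its expected outputs for the two types differ by at most $\varepsilon$.
\item[(C3)] \emph{Hardcore bit.} If an admissible algorithm receives an $X$ key and outputs $w,z,D$ and a sign $e$, then
\[
\bigl|\E\bigl[\mathbf 1\{z\text{ is a preimage of }w\}\,e\,(-1)^{\dec(w,D)}\bigr]\bigr|\le\varepsilon .
\]
\end{enumerate}
The algorithms may hold any quantum input that is independent of the key. Appendix~\ref{app:claw} gives two such families. In the \emph{LWE family}, efficient algorithms are admissible and $\varepsilon$ is negligible. In the \emph{oracle family}, a key consists of access to classical functions, and (C1) is exact. All algorithms making $q$ queries are then admissible, with
\begin{equation}
\varepsilon=O\bigl((q+1)^3\,2^{-\lambda/2}\bigr).
\label{eq:eps}
\end{equation}

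A \emph{prover} receives a quantum input and $r$ independent keys, of types $h\in\{X,Z\}^r$. Its first stage produces classical labels $w_1,\dots,w_r$ and a quantum register holding strings $z_1,\dots,z_r$. A binary projective measurement checks that every $z_i$ is a preimage of $w_i$. The second stage acts on all of the prover's registers and outputs $D_1,\dots,D_r$. Let $p_h(o\mid\eta)$ be the probability, on input $\eta$, that the check succeeds and $\dec(w_i,D_i)=o_i$ for all $i$.

We need a version of the soundness theorem of~\cite{Mahadev} in which the extracted state is a physical function of the input, as in~\cite{VZ}. We can afford a loss exponential in $r$, which allows a short proof.

\begin{lemma}[Extraction]
\label{lem:extract}
For every prover there is a completely positive trace-nonincreasing map $\Lambda$ from its input to $r$ qubits such that, for all $h$ and $\eta$,
\begin{equation}
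\sum_o\bigl|p_h(o\mid\eta)-\bra o\Lambda(\eta)\ket o_h\bigr|\le2^{2r+1}\varepsilon .
\label{eq:extract}
\end{equation}
Here $\varepsilon$ is the bound in (C2) and (C3) for algorithms that run the prover and its check once, generate the other keys, and do efficient additional processing.
\end{lemma}
\begin{proof}
In the \emph{copy experiment}, just after the check, we copy the first bit of each $z_i$ to a fresh qubit $Q_i$ by a controlled NOT. The second stage does not touch $Q$. To define $\Lambda$, run this experiment with all keys of type $X$, keep the branch in which the check succeeds, apply $Z^{o_i}$ to each $Q_i$, and output $Q$. This map does not depend on $h$.

We compare Fourier coefficients. Let $U$ be a set of positions with $h_i=X$, and $S$ a set of positions with $h_i=Z$. Write $o(U)=\sum_{i\in U}o_i$ and $X^U=\prod_{i\in U}X_i$, define $Z^S$ likewise, and let $\ok$ indicate a successful check. We claim that
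\begin{equation}
\Bigl|\E_h\bigl[\ok(-1)^{o(U)+o(S)}\bigr]-\Tr\bigl[X^UZ^S\Lambda(\eta)\bigr]\Bigr|\le(2r+2^r)\varepsilon .
\label{eq:fourier}
\end{equation}

First change every key outside $U\cup S$ to type $Z$. The trapdoors of these keys are not used in the expectation, so by (C2) the total cost is at most $r\varepsilon$. Now all keys outside $U$ have type $Z$. After a successful check, the first bits outside $U$ are fixed by the labels and equal the decoded bits.

Purify the experiment and fix the keys and labels. Write the state after the check as $\sum_b\psi_b$, according to the string $b$ of first bits. Copying turns it into $\sum_b\psi_b\otimes\ket b_Q$. Any two strings $b,b'$ that occur agree outside $U$, so
\[
\bra{b'}\prod_{i\in U}(I+X_i)\ket b=1 .
\]
Inserting this operator on $Q$ therefore restores all the interference that copying removed. The expectation with the modified keys is exactly
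\begin{equation}
\sum_{U'\subseteq U}\E^{\mathrm{copy}}\bigl[\ok(-1)^{o(U)}X^{U'}Z^S\bigr],
\label{eq:expand}
\end{equation}
where the Pauli operator stands for the result of measuring it on $Q$.

Suppose $U'\ne U$, and choose $i\in U\setminus U'$. The observable acts trivially on $Q_i$, so measuring $Q_i$ in the standard basis does not change the term. The label $w_i$ and this bit determine $z_i$, so we may also read $z_i$ before the second stage. An algorithm given the $i$th key can generate all other keys and run this experiment. It outputs $w_i,z_i,D_i$ and the sign $e=(-1)^{o(U\setminus\{i\})}X^{U'}Z^S$, or a random sign if the check fails. By (C3), the term has modulus at most $\varepsilon$.

The term $U'=U$ uses only the trapdoors in $U$. Change all other keys to type $X$, at cost at most $r\varepsilon$. Conjugation by $\prod_iZ_i^{o_i}$ multiplies $X^UZ^S$ by $(-1)^{o(U)}$, so the term becomes $\Tr[X^UZ^S\Lambda(\eta)]$. This proves~\eqref{eq:fourier}. Since $2r\le2^r$, Fourier inversion bounds each summand in~\eqref{eq:extract} by $2^{r+1}\varepsilon$.
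\end{proof}

\subsection{A secret seed from untrusted feedback}
\label{sec:fb}
Let $m=\lceil n^\alpha\rceil$ for a small constant $\alpha>0$. We use the LWE family with $\lambda=m$, and a public-key encryption scheme secure against chosen-plaintext attacks, which LWE also provides~\cite{Regev}.

A constant channel is antidegradable, so $\cN$ has two distinct outputs. By $m$-fold repetition, Alice can send Bob a classical bit with error $e^{-\Omega(m)}$. All forward classical messages below are sent in this way. We treat them as public, since Eve's share of such a transmission can be prepared efficiently from the bit. Malformed feedback is replaced by a default string.

Bob first sends a public encryption key $\pk$. Alice receives some string $\pk'$ and sends it back to him. If he does not recover $\pk$, he stops and takes no further part. The parties then play $m$ rounds, one after another, each with fresh randomness.
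\begin{enumerate}
\item Alice draws $x$ and a uniform $h\in\{X,Z\}$. She sends $\rho_x$ through $\ell$ uses of $\cN$, followed by $d$ keys of type $h$.
\item Bob applies $\cC$, commits to the $d$ qubits, and returns the labels.
\item Alice sends a uniform challenge bit. Bob measures his registers in the standard basis on challenge $0$, or in the Hadamard basis on challenge $1$, and returns the results.
\item On challenge $0$, the round scores $0$ if all answers are preimages and $-2/\gamma$ otherwise. On challenge $1$, Alice decodes the answers to $o\in\{0,1\}^d$, and the round scores $2f_{x,h}(o)$.
\end{enumerate}
Alice accepts if the total score is at least $(v+3\gamma)m$. She then draws a uniform seed $K\in\{0,1\}^m$ and sends its encryption under $\pk'$. If she rejects, she uses a fixed input for all remaining channel uses. Bob uses his decryption key only after all communication has ended.

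Without interference, (C1) and~\eqref{eq:gap} give each round a mean score of at least $v+4\gamma-o(1)$. By Hoeffding's inequality, Bob obtains $K$ except with negligible probability.

\begin{proposition}
\label{prop:fb}
Under the LWE assumption, every efficient Eve has negligible probability of causing Alice to accept with $\pk'\ne\pk$.
\end{proposition}
\begin{proof}
If $\pk'\ne\pk$, Bob stops except with negligible probability. Condition on his stopping and on the scores before a given round. Eve's memory is then a state on polynomially many qubits, independent of the randomness of this round. We treat it as advice.

After Eve has sent her labels, we may describe her answer to challenge $c$ as a unitary $V_c$ followed by a standard-basis measurement. Define a prover with input $\eta_x$ whose first stage ends by applying $V_0$, and whose second stage applies $V_1V_0^\dagger$ and measures. Without the check, this prover gives Eve's answer to challenge $1$. The check fails with probability $\delta$, her probability of failing challenge $0$.

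By the gentle measurement lemma and concavity of the square root, requiring a successful check changes the probability of $f_{x,h}(o)=1$ by at most $2\sqrt\delta$. With the check, Lemma~\ref{lem:extract} and~\eqref{eq:val} bound this probability by $v+2^{2d+1}\varepsilon$. Her mean score is thus at most
\[
v+2^{2d+1}\varepsilon+2\sqrt\delta-\delta/\gamma\ \le\ v+\gamma+2^{2d+1}\varepsilon .
\]
Here $d$ is constant. The error $\varepsilon$ is negligible uniformly over rounds and histories, because the worst choice for each $n$ can be supplied as advice. For large $n$, every conditional mean is therefore at most $v+2\gamma$. The scores are bounded, so Azuma's inequality bounds the acceptance probability by $e^{-\Omega(m)}$.
\end{proof}

At negligible cost, we may therefore change the experiment so that Alice rejects whenever $\pk'\ne\pk$. She then encrypts only under Bob's key, and no message depends on his decryption key. By security of the encryption, we may next replace the encryption of $K$ by an encryption of $0^m$. Both replacements are valid even if $K$ is later revealed to Eve.

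\subsection{A secret seed from an obfuscated circuit}
\label{sec:obf}
Without feedback there is no challenge with which to enforce the preimage check. We replace it by a tag that can be obtained only by presenting preimages. Bob can request the tag without disturbing his superposition.

Set $r=dm$ and $\lambda=6r$. Alice draws $m$ independent pairs $(x_j,h_j)$ as in the test, and sends $\bigotimes_j\rho_{x_j}$. She draws $r$ keys from the oracle family, with the $d$ keys of block $j$ having type $h_j$. The $i$th key is a pair of functions $(g_i,s_i)$, and $z_i$ is a preimage of $w_i$ when $g_i(z_i)=w_i$. Write $g(z)=(g_1(z_1),\dots,g_r(z_r))$.

Alice also draws a uniform seed $K\in\{0,1\}^m$ and a uniformly random function $t$ from tuples of labels to $\{0,1\}^\lambda$. Call $(w,D)$ \emph{passing} if its decoded blocks $o_1,\dots,o_m$ satisfy $\sum_jf_{x_j,h_j}(o_j)\ge(v+2\gamma)m$. The program $\Gamma$ offers all the functions $g_i,s_i$, together with
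\begin{equation}
\Tag(z)=t(g(z)),\qquad
\Open(w,\theta,D)=\begin{cases}K&\text{if $\theta=t(w)$ and $(w,D)$ is passing},\\0^m&\text{otherwise}.\end{cases}
\label{eq:program}
\end{equation}
A query to $\Gamma$ can be simulated with $O(1)$ queries to each of these functions. We first analyze truly random functions and then make the program small.

Bob applies $\cC$ to each block and commits to all $r$ qubits, obtaining labels $w$. His registers are supported on preimages of $w$. One query to $\Tag$ therefore returns $t(w)$ and leaves the registers unchanged. He measures them in the Hadamard basis and calls $\Open$. By (C1), \eqref{eq:gap} and Hoeffding's inequality, he obtains $K$ with probability at least $1-e^{-8\gamma^2m}$.

The security proof uses the following telescoping identity, which underlies the hybrid method of~\cite{BBBV} and the measure-and-reprogram method of~\cite{DFMS}. Let $\cA^O$ be a unitary algorithm making $q$ queries to a function $O$, and let $O'$ agree with $O$ outside a set $\Omega$. Then
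\begin{equation}
\cA^{O'}=\cA^{O}+\sum_{j=1}^q\bigl(\cA_{j,1}-\cA_{j,0}\bigr).
\label{eq:telescope}
\end{equation}
Here $\cA_{j,c}$ answers the queries before the $j$th with $O$ and those after it with $O'$. It projects the input of the $j$th query onto $\Omega$, and answers that query with $O$ if $c=0$ and with $O'$ if $c=1$. To verify the identity, change one query at a time and note that the two query gates agree outside $\Omega$.

\begin{proposition}
\label{prop:obf}
There is a constant $\mu>0$, depending only on the test, with the following property. Fix $K$. Let Eve have unlimited computing power and make at most $q$ queries to each function in $\Gamma$. Replacing $\Open$ by the zero function changes her probability of outputting $1$ by $O((q+1)^42^{-\mu m})$.
\end{proposition}
\begin{proof}
Call $(w,\theta,D)$ \emph{valid} if it meets the condition in~\eqref{eq:program}. We first bound the probability $p$ that an algorithm outputs a valid triple, when it holds $\bigotimes_j\eta_{x_j}$ and has no access to $\Open$. Purify the algorithm and let $\psi$ be its initial vector. Write $\cA^t$ for its unitary when $\Tag=t\circ g$.

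For a tuple $w$ and a string $\theta$, let $t'$ be $t$ with its value at $w$ reset to $\theta$. Let $\Pi_{w,\theta}$ project onto the outputs $(w,\theta,D)$ for which $(w,D)$ is passing. For uniform $\theta$, the pair $(t',\theta)$ is distributed as $(t,t(w))$. Hence
\[
p=\E\sum_w\|\Pi_{w,\theta}\cA^{t'}\psi\|^2,
\]
where the average is over $\theta$ and Alice's choices. The functions $t\circ g$ and $t'\circ g$ agree outside $\Omega_w=g^{-1}(w)$. By~\eqref{eq:telescope} and Cauchy--Schwarz,
\begin{equation}
p\le(2q+1)\Bigl[\E\sum_w\|\Pi_{w,\theta}\cA^t\psi\|^2+\sum_{j,c}\E\sum_w\|\Pi_{w,\theta}\cA_{j,c}\psi\|^2\Bigr].
\label{eq:reprogram}
\end{equation}
The first term in the bracket is at most $2^{-\lambda}$, since the projectors $\Pi_{w,\theta}$ are mutually orthogonal and $\cA^t$ does not depend on $\theta$.

For fixed $(j,c)$, consider the following prover. It samples $t$ and $\theta$ itself and runs the algorithm up to the $j$th query to $\Tag$. It measures $g(z)$ on the query register and announces the result $w$ as its labels. The preimage check then succeeds with certainty. The prover finishes the computation as $\cA_{j,c}$ does, and outputs $D$. The $(j,c)$ term of~\eqref{eq:reprogram} is at most the probability that this pair $(w,D)$ is passing.

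The prover makes $O(q+1)$ queries to each key, and its description does not depend on Alice's indices or bases. By Lemma~\ref{lem:extract}, its decoded bits are within $2^{2r+1}\varepsilon$ of measurements on the output of one fixed map $\Lambda$. Averaging over the independent bases gives exactly the measurement of Lemma~\ref{lem:rep}, which we apply with $a=2\gamma$. Using~\eqref{eq:eps} and $\lambda=6r$, we obtain, for some $\mu>0$,
\begin{equation}
p\le p_*:=(2q+1)^2\bigl(2^{-\lambda}+e^{-8\gamma^2m}+2^{2r+1}\varepsilon\bigr)=O\bigl((q+1)^52^{-2\mu m}\bigr).
\label{eq:find}
\end{equation}

Now apply~\eqref{eq:telescope} to Eve, with $O=0$, $O'=\Open$, and $\Omega$ the set of valid triples. Her two final vectors differ in norm by at most $2\sum_j\|\Pi_\Omega\phi_j\|$, where $\phi_j$ is her state before the $j$th query to the zero function. Stopping at that query and measuring its input is an algorithm of the kind just analyzed. Thus $\E\|\Pi_\Omega\phi_j\|^2\le p_*$. The mean distance between the final vectors is at most $2q\sqrt{p_*}$, which proves the claim.
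\end{proof}

Quantum-secure one-way functions give pseudorandom generators~\cite{HILL}, pseudorandom functions secure under superposition queries~\cite{Zh12}, and pseudorandom permutations secure under superposition queries in both directions~\cite{Zh16}. Use these in place of $t$ and of the random functions and permutations that define the keys. For an efficient Eve, the entire experiment is an efficient algorithm with query access to these objects and to the inverse permutations. The substitution therefore has a negligible effect on Eve, and likewise on Bob.

The program $\Gamma$ now has size polynomial in $m$. With $m=\lceil n^\alpha\rceil$, an efficient Eve cannot detect the replacement of $\Open$ by zero, even if she is given $K$.

\subsection{From a secret seed to the classical capacity}
In either model, choose $\alpha$ so small that the seed phase takes $o(n)$ channel uses and $\Gamma$, if present, has an $o(n)$-bit description. Quantities negligible in $m$ are also negligible in $n$.

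Fix a rate below $C_\fb(\cN)$ or $C(\cN)$, according to the model. Both capacities are positive because $\cN$ is not constant. Choose one finite code of slightly larger rate and small error, using feedback if it is available. Independent uses of this code form a classical memoryless channel. By Fano's inequality, we can arrange that its capacity per use of $\cN$ exceeds the chosen rate. Concatenated coding~\cite{Forney} gives an efficient code of the chosen rate with vanishing maximal error.

Alice expands $K$ with a pseudorandom generator, adds the result to her message modulo two, and sends the sum with this code. Bob decodes and removes the pad, so the protocol is reliable. By Sections~\ref{sec:fb} and~\ref{sec:obf}, Eve cannot distinguish the experiment from one in which the seed phase does not use $K$. In that experiment the pad can be replaced by a uniform string, after which her view is independent of the message. The protocol is therefore private.

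Conversely, $P_\fb\le C_\fb$ by definition. In the one-way model, giving Bob the description of $\Gamma$ adds at most $o(n)$ bits to his Holevo information. Without it, this information is at most $nC(\cN)$ by the classical coding theorem~\cite{Holevo,SW}. Fano's inequality gives $P_\obf\le C$. This completes the proof of Theorem~\ref{thm:main}.

\section{Why superactivation needs one channel of each kind}
Eve can run Bob's circuit or its complex conjugate, but she has to make the same choice for all of his systems. Theorem~\ref{thm:main} turns this observation into an exact criterion.

\begin{corollary}[Classification of superactivation]
\label{cor:super}
Consider either the feedback model under the LWE assumption, or the ideal obfuscation model with quantum-secure one-way functions. Let $\cN_1,\dots,\cN_k$ be finite-dimensional channels, each with zero private capacity in that model. Their tensor product has positive private capacity if and only if one factor is not antidegradable and another is not transpose-antidegradable. In that case these two factors already superactivate, and the private capacity of the product equals its classical capacity in the model.
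\end{corollary}
\begin{proof}
A product satisfies a given condition in~\eqref{eq:sim} if and only if every factor satisfies it. In one direction, take the tensor product of the simulators. In the other, start from a simulator for the product, supply the other environments from fixed inputs, and discard the other outputs.

By Theorem~\ref{thm:main}, the product thus has positive capacity exactly when each condition fails for some factor. A factor of zero capacity satisfies at least one condition, so the two failures occur in different factors. The remaining claims follow by applying the theorem to this pair and to the whole product.
\end{proof}

In these models, then, there are exactly two maximal tensor-closed classes of zero-capacity channels, provided neither class contains the other. The channel $\cN_4$ of~\cite{ZW} is transpose-antidegradable and not antidegradable. The qubit erasure channel $\cE_p$ with erasure probability $1/2\le p<1$ is antidegradable and not PPT. Both inclusions therefore fail.

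It follows that $\cE_p$ activates \emph{every} transpose-antidegradable channel that is not antidegradable. Ref.~\cite{UHE} asks whether every such channel has an antidegradable activator. Corollary~\ref{cor:super} answers the computational version of this question under the stated assumptions. For the pair in~\cite{ZW}, it gives
\[
P_\obf(\cN_4)=P_\obf(\cE_p)=0,\qquad
P_\obf(\cN_4\otimes\cE_p)\ge C(\cN_4)+1-p .
\]
At half erasure, the pair carries more than half a computationally private bit per use, although neither factor alone can carry one such bit in any number of uses.

\section{Discussion}
The proof never uses the fact that Eve holds the whole environment. Theorem~\ref{thm:main} therefore holds for every finite-dimensional wiretap channel $A\to BE$, with Eve's marginal in place of $\cN^c$. For classical outputs the two conditions in~\eqref{eq:sim} coincide, and for classical channels part~(c) recovers the criterion of~\cite{IKLS}, now against quantum adversaries.

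This generality also explains why Bob's measurement is made to depend on hidden data. Suppose that a trace-preserving map $\mathcal P$ has positive tensor powers of every order, although neither $\mathcal P$ nor $\T\mathcal P$ is completely positive. To our knowledge, the existence of such maps is open~\cite{MRW}. Give Eve the output of a linearly invertible measure-and-prepare channel $\mathcal F$, and give Bob the output of $\mathcal P\mathcal F$. Both can be prepared from one measurement of the input. Neither simulator exists, since it would have to equal $\mathcal P$ or $\T\mathcal P$. Yet $(\mathcal P^\dagger)^{\otimes n}$ converts each measurement of Bob into a measurement of Eve with the same statistics. A proof in which Bob performs a publicly known measurement that no measurement of Eve can imitate would thus have to rule out all such maps. Lemma~\ref{lem:extract} avoids this problem by obtaining a completely positive map directly from Eve's algorithm.

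The main remaining question is whether the dichotomy holds with neither feedback nor an idealized program. Part~(a) already covers that setting. For part~(c), one would need to obfuscate the specific circuits~\eqref{eq:program} securely in the presence of Eve's quantum side information. We do not know whether indistinguishability obfuscation suffices.

\appendix
\section{The two claw families}
\label{app:claw}

\subsection{The LWE family}
We quote the following result~\cite{Mahadev,BCMVV}: under the LWE assumption there is an extended trapdoor claw-free family. It consists of a noisy trapdoor claw-free family with the adaptive hardcore bit property, and a trapdoor injective family with computationally indistinguishable keys. The two share their public sampling and checking procedures.

Our $X$ keys are the claw-free keys, and our $Z$ keys are the injective keys. A preimage is a string accepted by the checking procedure. The uniqueness requirements are the trapdoor properties of the two families. For an $X$ key, let $z,z'$ be the claw obtained by inverting $w$. Set $\dec(w,D)=D\cdot(z\oplus z')$ if $D$, without its first bit, lies in the good set that the family specifies for this claw. Otherwise, let $\dec(w,D)$ be a uniform bit. For a $Z$ key, $\dec(w,D)$ is the first bit of the inverse of $w$. Labels that cannot be inverted decode to $0$.

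Property (C1) is the correctness of Mahadev's measurement protocol, and (C2) is the indistinguishability of the keys. The adaptive hardcore bit property concerns an efficient algorithm that outputs one member of a claw, a good string, and a guess for the associated parity. It states that the probabilities of doing so with a correct guess and with an incorrect guess differ negligibly. This gives (C3), because strings outside the good set contribute zero to the expectation.

\subsection{The oracle family}
Let $\pi$ be a uniformly random permutation of $\{0,1\}^{1+\lambda}$. Let $\sigma_0,\sigma_1$ be uniformly random permutations of $\{0,1\}^\lambda$, and let $s:\{0,1\}^{1+\lambda}\to\{0,1\}$ be a uniformly random function. All are independent. A key consists of query access to $s$ and to
\[
g(b,u)=\begin{cases}\pi(b,u)&\text{for type }Z,\\ \pi(0,\sigma_b(u))&\text{for type }X.\end{cases}
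\]
The preimages of $w$ are the elements of $g^{-1}(w)$, and the trapdoor includes the inverse permutations. Under an $X$ key, each $z$ has a unique partner $z'\ne z$ with the same label $w$, and we set
\[
\dec(w,D)=D\cdot(z\oplus z')\oplus s(z)\oplus s(z').
\]
Labels without preimages decode to $0$. The use of random signs comes from~\cite{BKVV}.

\begin{lemma}
The oracle family satisfies (C1) exactly, and satisfies (C2) and (C3) with the bound~\eqref{eq:eps}.
\end{lemma}
\begin{proof}
\emph{Commitment.} Apply the isometry
\[
\ket b\longmapsto2^{-\lambda/2}\sum_u(-1)^{s(b,u)}\ket{b,u}\ket{g(b,u)}
\]
and measure the last register. Under a $Z$ key, this measures $b$. Under an $X$ key, the Kraus operator for a label $w$ and a Hadamard outcome $D$ is a multiple of $\bra0+(-1)^{\dec(w,D)}\bra1$. The multiples all have the same modulus, and each value of $\dec$ occurs for half of the strings $D$. The decoded bit is thus the outcome of an exact $X$ measurement.

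\emph{Hidden type.} We use two bounds of Zhandry for algorithms making $q$ quantum queries. A random permutation of an $N$-element set can be distinguished from a random function on that set with advantage $O(q^3/N)$~\cite{Zh15}. The same bound holds for distinguishing a random function from a composition of two independent random functions through an $N$-element set~\cite{Zh12}. By the first bound, we may replace $\pi,\sigma_0,\sigma_1$ by random functions. Then $g$ is a random function for type $Z$, and is such a composition with $N=2^\lambda$ for type $X$. This proves (C2) with error $O(q^32^{-\lambda})$.

A collision of $g$ can be verified with two queries, and none exists for type $Z$. Hence a $q$-query algorithm finds a pair of partners under an $X$ key with probability $O((q+1)^32^{-\lambda})$.

\emph{Hardcore bit.} Purify the algorithm, and let $\psi_s$ be its final vector, with $g$ suppressed in the notation. Let $\Pi_z$ project onto the outputs containing $z$ and the label $w=g(z)$. Let $O_z$ act as $e(-1)^{D\cdot(z\oplus z')}$ on these outputs and as zero elsewhere. The correlation in (C3) is
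\[
\Delta=\E\sum_z(-1)^{s(z)+s(z')}\langle\psi_s,O_z\psi_s\rangle .
\]
Let $s^z$ be $s$ with its value at the partner $z'$ flipped. It has the same distribution as $s$, and the substitution reverses the sign in front of the $z$ term. Averaging the two expressions and applying Cauchy--Schwarz gives
\begin{align*}
|\Delta|&\le\frac12\,\E\sum_z\|\Pi_z(\psi_s-\psi_{s^z})\|\,\bigl(\|\Pi_z\psi_s\|+\|\Pi_z\psi_{s^z}\|\bigr)\\
&\le\Bigl(\E\sum_z\|\Pi_z(\psi_s-\psi_{s^z})\|^2\Bigr)^{1/2}.
\end{align*}
The last step uses $\E\sum_z\|\Pi_z\psi_{s^z}\|^2=\E\sum_z\|\Pi_z\psi_s\|^2\le1$.

Apply~\eqref{eq:telescope} to the queries to $s$, with $O=s$, $O'=s^z$ and $\Omega=\{z'\}$. Writing $\psi$ for the initial vector, we get
\[
\Delta^2\le2q\sum_{j,c}\E\sum_z\|\Pi_z\cA_{j,c}\psi\|^2 .
\]
For fixed $(j,c)$, the averaged sum is the probability that the following algorithm finds a pair of partners. It samples $s$ itself and measures the input of the $j$th query to $s$. It flips $s$ at the measured point, continues as $\cA_{j,c}$ does, and returns that point together with the final output $z$. It makes at most $q$ queries to $g$. Therefore $\Delta^2=O(q^2(q+1)^32^{-\lambda})$, which gives~\eqref{eq:eps}.
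\end{proof}

\end{document}
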